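\documentclass[amsmath,amssymb,prl]{revtex4}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cL}{{\cal L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\stm}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}

\begin{document}

\title{Positive Complexity Forces Subextensive Typical Barriers\\ in Gaussian Mean-Field Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The cavity method for supersymmetry-breaking spin glasses rests on the idea that the most numerous metastable states are fragile. We prove that, on the extensive scale, fragility follows from positive complexity. We consider systems of $N$ sites whose disorder is a bounded number of Gaussian tensors of bounded order. The free energy per site must be invariant under relabelling of the sites, and uniformly continuous in the configuration and in the operator norm of the disorder. For all $0<b'<b$, if there are exponentially many valleys of depth $bN$, then there are exponentially more of depth $b'N$, with probability exponentially close to one. Hence, whenever the local minima are exponentially many, almost all of them have barriers $o(N)$. Nothing is assumed about the Hessian, the size or shape of the valleys, or replica symmetry breaking. The result is a case of a general theorem, which says that no invariant and uniformly continuous way of telling states apart gives a positive complexity independent of the resolution. The same theorem controls the signed number of solutions of mean-field equations, whether or not they derive from a potential. The hypotheses cover the TAP free energy of the Sherrington-Kirkpatrick model at every temperature and field.
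\end{abstract}

\maketitle

To count things one must first decide when two of them are different. In favourable cases the decision hardly matters, because a wide range of resolutions gives the same answer. In other cases, such as the islands off a rugged coast, each refinement reveals more objects than were seen before. The count is then dominated by objects that barely exist, and a slight change of the sea level is enough to alter them.

It is tempting to put the metastable states of mean-field glasses in the first class, since barriers in these systems can be proportional to the size $N$. In this work we show that they belong to the second. For a large class of systems with Gaussian disorder, a positive complexity (the logarithm of the number of states, divided by $N$) never has a plateau as a function of the resolution. The main consequence is that if there are exponentially many minima, almost none of them is protected by an extensive barrier.

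The question comes from the Sherrington-Kirkpatrick (SK) model, whose states are described by the TAP free energy \cite{tap}. Bray and Moore predicted a positive complexity at low temperature \cite{bm}. Their solution breaks a supersymmetry of the counting problem, and it was later argued to describe minima lying just below a saddle, with a soft mode joining the two \cite{abm,num,gold}. Cavagna, Giardina and Parisi \cite{cgp} drew the lesson for the cavity method (see also \cite{rizzo}). If one assumes that states merely shift when a spin is added, one obtains the supersymmetric solution. To recover the Bray-Moore result one must let states be created and destroyed. This picture has been developed by replica, supersymmetric and numerical methods \cite{mlc,am,kd,dl}, which examine one saddle point of one model at a time. They leave open whether fragility is a property of those solutions or a necessity.

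Rigorous work has mostly addressed other aspects of the landscape. The Kac-Rice formula gives the mean number of stationary points of spherical models \cite{abc} and, for the pure models, their typical number at low energy \cite{subag}. For TAP functionals there are annealed estimates and large-deviation results \cite{fmm,boursier,pei}. Sellke \cite{sellke} characterized the marginality of spherical near-ground states, and Huang and Sellke \cite{hs} proved that gapped states are out of reach for broad classes of algorithms. We know of no earlier model-independent bound on the barriers of the typical minima of a typical sample. Information on the Hessian would not suffice for such a bound. A minimum with a zero mode may sit in a deep quartic well, or at the bottom of a wide flat valley with high walls.

Let us describe the class of systems. Fix an integer $p$. The sites $1,\dots,N$ are divided into at most $p$ species. The disorder $g$ is a list of at most $p$ tensors on $\R^N$, of orders between $1$ and $p$, with independent standard Gaussian entries. We write $\gamma$ for the standard Gaussian measure in any dimension. For any vector or array we put $|x|=N^{-1/2}\|x\|_2$, and for the disorder we also use the operator norm
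\beq
\|g\|=N^{-1/2}\max\ g(x_1,x_2,\dots)\ ,
\eeq
where the maximum is over the tensors in the list and over Euclidean unit vectors $x_i$. Thus $\|g\|\le|g|$. A standard net argument gives $B=B(p)$ such that $\gamma(\|g\|>B)\le e^{-N}$.

Permutations $\pi$ of the sites that preserve the species act on disorders and on configurations. ``Invariant'' always refers to their simultaneous action. Configurations $m$ range over a compact invariant set $\cM\subset\{|m|\le2\}$. We call a function of $g$ and of one or two configurations {\it regular} if it is invariant and, for each $R$, it is bounded and uniformly continuous on $\{\|g\|\le R\}$, with a bound and a modulus independent of $N$. Continuity refers to $\|\cdot\|$ for the disorder and to $|\cdot|$ for configurations.

The basic example is the TAP free energy per site, in units of the temperature, on $\cM=[-1,1]^N$:
\beq
f_g(m)=-\frac{\beta}{2N}\sum_{ij}J_{ij}m_im_j-\frac1N\sum_i\big[\beta h_{\rm ext}\,m_i+s(m_i)\big]-\frac{\beta^2}{4}(1-q)^2\ .
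\label{tap}
\eeq
Here $J=(g+g^T)/\sqrt{2N}$, $q=|m|^2$, and $s$ is the entropy of a spin of given mean. The entropy term is regular by Jensen's inequality, applied to a concave modulus of continuity of $s$. The other terms are Lipschitz on bounded sets. The energies per site of finite mixtures of multi-spin interactions are regular too, with one or several species. So is the perceptron energy $N^{-1}\sum_\mu V(N^{-1/2}\sum_i g_{\mu i}m_i)$ with $V$ Lipschitz, the patterns $\mu$ being a second species.

A definition of states has two ingredients. The first is a closed invariant set $X$ of pairs $(g,m)$, which says what is to be counted. It may consist of all pairs, or of the solutions of some equations. We put
\beq
X_\epsilon(g)=\{m:\ (g',m)\in X\ \hbox{ for some } g' \hbox{ with } \|g'-g\|\le\epsilon\}\ .
\eeq
For $\epsilon>0$ this includes the configurations that a small perturbation would turn into states, in the spirit of the virtual states of \cite{cgp}. The second ingredient is a regular pseudo-metric $d_g(m,m')$ on $\cM$, which says when two configurations are different states. A set is {\it $r$-separated} if all its mutual distances exceed $r$. Let $\cN_g(r,\epsilon)$ be the largest size of a subset of $X_\epsilon(g)$ that is $r$-separated for $d_g$.

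\stm{Theorem 1}{Let $d$ be a regular pseudo-metric and $X$ a closed invariant set. For all $r,\epsilon,\sigma>0$ there is $c>0$ such that, for all large $N$, with probability at least $1-e^{-cN}$,
\beq
\cN_g(40\,r,0)\ \le\ e^{\sigma N}+e^{-cN}\,\cN_g(r,\epsilon)\ .
\label{main}
\eeq}

Suppose that states only shift under perturbations of size $\epsilon$. More precisely, suppose that the points of $X_0(g)$ are $40r$-separated and that each point of $X_\epsilon(g)$ is within $r/2$ of one of them. Then the two counts in (\ref{main}) coincide, and the complexity must vanish. The stability hypothesis discussed in \cite{cgp}, imposed on all states and on the extensive scale, is therefore incompatible with positive complexity.

Some additive term is needed in (\ref{main}), as the two states of a ferromagnet show. Invariance is needed too: without it one could take as states the words of a fixed error-correcting code.

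The idea of the proof is the following. If (\ref{main}) fails, a typical state can be followed, with little ambiguity, while the disorder is gradually replaced by an independent reference sample. The state reached at the end is a label for the initial one. There are exponentially many labels, and they are insensitive to small changes of the initial pair $(g,m)$. But we shall see that this pair is approximately a continuous function of Gaussian noise, and isoperimetry does not allow such a function to carry many robust labels.

We use three standard facts, where $D$ denotes relative entropy.

(i) Any law $\mu$ on a Euclidean space can be coupled to $\gamma$ so that $\Ex\|x-z\|_2^2\le2D(\mu\|\gamma)$ \cite{tal}.

(ii) Let $\Lambda(x)$ be the probability that a standard normal variable exceeds $x$. If the Euclidean $t$-neighbourhood of a set has Gaussian measure $\Lambda(x)$, the set has measure at most $\Lambda(x+t)$ \cite{iso}.

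(iii) For any event $A$, one has $\mu(A)\le[D(\mu\|\nu)+1]/\log[1/\nu(A)]$.

\noindent All nets, labels and couplings below are chosen measurably.

The first step describes the disorder as seen from an arbitrary random configuration. Descriptions by conditioned Gaussians are known for iterative schemes \cite{bolt} and for certain Gibbs measures \cite{ds}. The argument here also draws on the decomposition of measures of small relative entropy \cite{eldan}, and on the choice of scales in the strong regularity lemma \cite{afks}.

\stm{Lemma 1}{For all $a,\theta>0$ there is $\eta\in(0,a]$ such that the following holds for large $N$. Let $(g,m)$ be a random pair with invariant law, such that $|m|\le2$ and $g$ has density at most $e^{N/2}$ with respect to $\gamma$. It can be coupled with a random continuous map $\Phi$, chosen among at most $e^{\theta N}$ maps, and with a standard Gaussian vector $z$ independent of $\Phi$, so that with probability at least $3/4$,
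\beq
\|h-g\|\le a\quad\hbox{and}\quad|u-m|\le a\qquad\hbox{whenever }(h,u)=\Phi(z'),\ \ |z'-z|\le\eta\ .
\label{rep}
\eeq}

{\it Proof.} Fix an integer $T$ with $2^p(4B+2)/\sqrt T\le a/4$. Write $g=T^{-1/2}(g^1+\dots+g^T)$, where, given $(g,m)$, the $g^j$ are independent standard disorders conditioned on this sum. Their joint density is at most $e^{N/2}$. In particular $\|g^j\|\le B$ for all $j$ with probability $1-o(1)$.

We replace the $g^j$ one at a time by fresh Gaussians, keeping a record of a bounded number of vectors. A {\it record of size $C$} is a random variable with at most $e^{CN}$ values which specifies, among other things, a subspace of $\R^N$ of dimension at most $C$. To {\it round} a vector is to replace it by the nearest point in a fixed net of a ball. For a given ratio of radius to accuracy, storing a rounded vector adds a constant to the size. The initial record $\Theta_0$ is a rounding $\tilde m$ of $m$ with $|\tilde m-m|\le a/2$, and its subspace is $V_0=\{0\}$.

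At step $j$ we have a record $\Theta_{j-1}$ of size $C$, with subspace $V_{j-1}$. Let $Q_j$ project on $V_{j-1}^\perp$. Expand every argument of a tensor as $Q_jx+(1-Q_j)x$, and let $\Pi_j$ be the linear map that keeps the terms with at least two factors $Q_j$. In an orthonormal basis of $V_{j-1}$, the remainder $(1-\Pi_j)g^j$ is a sum of boundedly many rank-one tensors. Each is a product of basis vectors and of one vector $x$ with $|x|\le\|g^j\|$. Rounding these vectors $x$ gives $\ell_j$ with
\beq
\|(1-\Pi_j)g^j-\ell_j\|\le a/(4T)\qquad\hbox{if }\|g^j\|\le B\ .
\label{lin}
\eeq
If $\|g^j\|>B$ we take the rounded vectors to be zero. We regard $\ell_j$ as including the list of these vectors. The pair $(\Theta_{j-1},\ell_j)$ has at most $e^{C'N}$ values, with $C'$ bounded in terms of $C$.

Let $\cG_j$ be the $\sigma$-field generated by $\Theta_{j-1}$, $\ell_j$ and $g^{j+1},\dots,g^T$. By the chain rule, the law of $g^j$ given $g^{j+1},\dots,g^T$ has mean relative entropy at most $N/2$ with respect to $\gamma$. Conditioning further on $(\Theta_{j-1},\ell_j)$ adds at most $C'N$. Apply (i) conditionally on $\cG_j$. Using $g^j$, $\cG_j$ and an independent uniform variable $U_j$, we obtain a standard disorder $z^j$, independent of $\cG_j$, such that
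\beq
w^j=g^j-z^j\qquad\hbox{satisfies}\qquad\Ex|w^j|^2\le2C'+1\ .
\eeq

For each tensor in $w^j$ and each of its slots, form the matrix $A$ whose rows are indexed by that slot and whose columns are indexed by the others. The sum of the matrices $AA^T/N$ has trace at most $p|w^j|^2$. Let $P_j$ be its spectral projector on the eigenvalues above $T^{-2}$. For arguments of Euclidean norm at most one, we then have
\beq
\hbox{$w^j(x_1,x_2,\dots)$ is at most $\sqrt N/T$ in absolute value if $P_jx_\alpha=0$ for some $\alpha$.}
\label{small}
\eeq
By Markov's inequality the rank of $P_j$ is at most $k_j=\lceil100pT^3(2C'+1)\rceil$, except with probability $1/(100T)$. Let $R_j$ project on the range of $Q_jP_j$, and set $R_j=0$ in the exceptional case.

The matrix $K_j=\Ex[R_j|\cG_j]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, with sum at most $k_j$. Put $\tau=1/(100T^4)$. We round its first $n_j$ unit eigenvectors to Euclidean accuracy $(\tau/2k_j)^{1/2}$, where the deterministic integer $n_j$ is chosen below. The record $\Theta_j$ consists of $\Theta_{j-1}$, $\ell_j$ and these rounded eigenvectors. The latter, together with $V_{j-1}$, span $V_j$. This ends step $j$.

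The record $\Theta_j$ is $\cG_j$-measurable. Everything built at later steps is a function of $\Theta_j$, of $g^{j+1},\dots,g^T$ and of $U_{j+1},\dots,U_T$. This has two consequences. First, $z^j$ is independent of $(\Theta_T,z^{j+1},\dots,z^T)$. Hence $z^1,\dots,z^T$ and $\Theta_T$ are mutually independent. Second, for $i>j$,
\beq
\Ex\,\tr R_jR_i=\Ex\,\tr K_jR_i\le\frac\tau2+\sum_{l=n_j+1}^{n_j+k_i}\Ex\lambda_l\ ,
\label{orth}
\eeq
because $R_i$ vanishes on $V_j$ and has rank at most $k_i$.

We now choose the $n_j$ so that (\ref{orth}) is always at most $\tau$. Since the later ranks $k_i$ depend on $n_j$, we argue by backward induction. The claim is that, starting from any record of size $C$, steps $j,\dots,T$ can be performed so that (\ref{orth}) is at most $\tau$ for all pairs of these steps, with all ranks and sizes bounded by a function of $C$ that depends neither on $N$ nor on the law. There is nothing to prove for $j=T+1$. Assume the claim for $j+1$. It gives an integer $k(n)\ge1$, depending only on $n$ and $C$, that bounds all later ranks if we take $n_j=n$. Consider the consecutive intervals $(n,n+k(n)]$ obtained by starting at $n=0$. Since $\sum_l\Ex\lambda_l\le k_j$, one of the first $\lceil2k_j/\tau\rceil$ intervals carries mass at most $\tau/2$. We let $n_j$ be its left endpoint. It is bounded in terms of $C$, which proves the claim for $j$.

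By Markov's inequality, with probability at least $0.99$ all products $R_jR_i$ with $i\ne j$ have operator norm at most $1/T$. The norm of $\sum_jR_j$ equals that of the block matrix $(R_iR_j)$, so on this event
\beq
\sum_j\|R_jx\|_2^2\le2\qquad\hbox{for every unit vector }x\ .
\label{bessel}
\eeq
Suppose also that no rank was exceptional and that $\|g^j\|,\|z^j\|\le B$ for all $j$. For large $N$ these events hold together with probability at least $0.9$.

For unit arguments, $\Pi_jw^j(x_1,x_2,\dots)$ is a sum of at most $2^p$ terms. Each term has two slots $\alpha,\alpha'$ that carry $Q_j$, and we choose them independently of $j$. By (\ref{small}), inserting $P_j$ in both slots changes the term by at most $2\sqrt N/T$. Moreover $\|P_jQ_jx\|_2\le\|R_jx\|_2$ and $\|w^j\|\le2B$. The term is therefore bounded by
\[
\sqrt N\,\big(2B\,\|R_jx_\alpha\|_2\,\|R_jx_{\alpha'}\|_2+2/T\big)\ .
\]
Summing over $j$ with (\ref{bessel}) gives $\|\sum_j\Pi_jw^j\|\le2^p(4B+2)$, a bound that does not grow with $T$. Together with (\ref{lin}) and the choice of $T$, this yields
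\beq
\Big\|\,g-T^{-1/2}\sum_j(\ell_j+\Pi_jz^j)\Big\|\le a/2\ .
\label{dec}
\eeq

It remains to express the record through Gaussian noise. Collect as the columns of a matrix $Y$ the vector $\tilde m$, the bases of the $V_{j-1}$ multiplied by $\sqrt N$, and the rounded vectors in the $\ell_j$. Padding with zero columns, we may assume that $Y$ has a fixed format, with $k$ columns and $|Y|\le k$, for a constant $k$. Write $1-Q_j$ as the sum of $ee^T$ over the basis vectors $e$. The approximation to $g$ in (\ref{dec}), paired with $\tilde m$, is then a polynomial map $\Psi(Y,z^1,\dots,z^T)$, defined for all $Y$ and commuting with permutations. On the set where $|Y|\le k+1$ and all $\|z^j\|\le B+1$, it is Lipschitz from $|\cdot|$ to the norms in (\ref{rep}), with a constant $L\ge1$ independent of $N$.

Apply an independent uniform species-preserving permutation to all variables. This preserves the law of $(g,m)$, makes the law of $Y$ invariant, and leaves the $z^j$ standard and independent of $Y$.

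Put $\zeta=\min(1,a/4L)$. Call a row of $Y$ heavy if its Euclidean norm exceeds $H$. There are at most $k^2N/H^2$ heavy rows. Round the submatrix that they form to accuracy $\zeta/8$ in $|\cdot|$. Round each other row, to Euclidean accuracy $\zeta/8$, to a letter of a fixed finite alphabet in the ball of radius $H$ of $\R^k$. The resulting matrix $\bar Y$ satisfies $|\bar Y-Y|\le\zeta/4$. Its {\it type} consists of the positions and rounded values of the heavy rows, and of the frequencies of the letters in each species. If $H$ is a large enough constant, there are at most $e^{\theta N}$ types.

Given the type, invariance shows that the letters are arranged uniformly on the remaining sites of each species. A uniform arrangement can be coupled to an independent sample from the same frequencies so that they differ at $O(\sqrt N)$ sites on average: draw the sample, and correct uniformly chosen surplus letters. Write the independent letter at site $i$ as $\varphi(v_i)$. Here $v$ is a standard Gaussian vector, independent of the type, and $\varphi$ is a step function that depends on the type and the species and has at most one jump per letter. This coupling does not involve the $z^j$.

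Replace $\varphi$ by its moving average over a window of width $\omega$. The new function is $(2H/\omega)$-Lipschitz, and it differs from $\varphi$ only within $\omega$ of a jump. Together with the rounded heavy rows, it defines a matrix $\tilde Y(v)$. For a small constant $\omega$ and large $N$ we have $\Ex|\tilde Y(v)-\bar Y|^2\le\zeta^2/160$. Hence $|\tilde Y(v)-Y|\le\zeta/2$ with probability at least $0.9$.

Finally, let $z=(v,z^1,\dots,z^T)$ and $\Phi(z)=\Psi(\tilde Y(v),z^1,\dots,z^T)$. The map $\Phi$ depends only on the type. With $\eta=\min(\zeta,\zeta\omega/4H)$, the bound (\ref{dec}) and the Lipschitz property give (\ref{rep}) with probability at least $0.8$. $\square$

\medskip
The second step says that Gaussian noise carries few robust labels.

\stm{Lemma 2}{Let $A_y$ be finitely many subsets of a Euclidean space, and let $A_y^\eta$ be their $\eta$-neighbourhoods for $|\cdot|$. Suppose that no point lies in more than $k$ of the $A_y^\eta$. Call $y$ common if $\gamma(A_y^\eta)\ge1/2$. Then at most $2k$ indices are common, and the union of the remaining $A_y$ has measure at most $k\,e^{-\eta^2N/2}$.}

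{\it Proof.} We have $\sum_y\gamma(A_y^\eta)\le k$, which gives the first statement. For $x,t\ge0$ one has $\Lambda(x+t)\le e^{-t^2/2}\Lambda(x)$. By (ii), $\gamma(A_y)\le e^{-\eta^2N/2}\gamma(A_y^\eta)$ if $y$ is not common. Summing gives the second statement. $\square$

\medskip
We can now follow the states. As in work on the ensemble overlap gap property \cite{cgpr,hs}, we use a chain of strongly correlated disorders, and as in \cite{hs} it matters that the chain is reversible. However, no gap in the distances between states is assumed here.

\medskip
{\it Proof of Theorem 1.} Rescale $d$ so that $r=1$. Choose $a>0$ with $5a\le\min(\epsilon,1)$ such that, for disorders of norm at most $B+1$,
\beq
\|g-g'\|\le5a\ \Rightarrow\ \sup|d_g-d_{g'}|\le1\ ,\qquad\quad|m-m'|\le5a\ \Rightarrow\ d_g(m,m')\le1\ .
\label{cont}
\eeq
Choose $\rho\in(0,1)$ with $(1-\rho+\sqrt{1-\rho^2})B\le a/2$, and then $n\ge1$ with $\rho^{2n}B\le a$. Let ${\cal Q}(g,\cdot)$ be the law of $\rho g+\sqrt{1-\rho^2}\,w$ with $w$ standard. This kernel is reversible for $\gamma$. Take $\eta$ from Lemma 1 with $\theta=\sigma/4$, and set
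\beq
c=\frac{\min(\eta^2,\sigma,1)}{100(n+1)}\ ,\qquad\kappa=2e^{cN}\ .
\eeq
Suppose that (\ref{main}) fails with probability larger than $e^{-cN}$ for some large $N$. The invariant event ${\cal E}$ on which it fails and $\|g\|\le B$ then has probability at least $1/\kappa$.

Call a pair $(g,m)\in X$ {\it thin} if $\|g\|\le B$ and the set $\{m'\in X_\epsilon(g):d_g(m,m')\le19\}$ has no $1$-separated subset of size larger than $\kappa$. For $g\in{\cal E}$, take a largest $40$-separated subset of $X_0(g)$. The balls of radius $19$ around its points are more than $2$ apart, and $\cN_g(1,\epsilon)<e^{cN}\cN_g(40,0)$. So at least half of its points are thin. They form a $40$-separated set $S(g)$ with
\beq
\#S\ge\tfrac12e^{\sigma N}\ ,\qquad\cN_g(1,\epsilon)\le\kappa\,\#S\ .
\label{S}
\eeq
We replace it by the random set $S=\pi^{-1}S(\pi g)$, with $\pi$ uniform, which has the same properties.

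For every disorder $\xi$, fix a maximal subset ${\cal Y}(\xi)$ of $X_a(\xi)$ that is $2$-separated for $d_\xi$. Every $m\in X_a(\xi)$ then has a {\it label} $y(\xi,m)\in{\cal Y}(\xi)$ at $d_\xi$-distance at most $2$.

Draw $g$ from $\gamma$ conditioned on ${\cal E}$, and draw $m$ uniformly from $S$. The law of $(g,m)$ is invariant. Given $g$, and independently of $(S,m)$, draw $g'$ from ${\cal Q}(g,\cdot)$ conditioned on $\|g'-g\|\le a/2$, an event of probability at least $1/2$. Put $y=y(g',m)$.

By (\ref{cont}), ${\cal Y}(g')$ is a $1$-separated subset of $X_\epsilon(g)$ for $d_g$. By (\ref{S}) it has at most $\kappa\,\#S$ points. On the other hand, distinct points of $S$ have distinct labels. So the entropy of $y$ given $g'$ is at most $\Ex\log(\kappa\,\#S)$, while its entropy given $(g,g')$ is at least $\Ex\log\#S$. The conditional mutual information therefore satisfies
\beq
I(y;g\,|\,g')\le\log\kappa\ .
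\eeq
The pair $(g,g')$ has density at most $2\kappa$ with respect to the symmetric law $\gamma(dg){\cal Q}(g,dg')$. Hence
\beq
\Ex D\big({\rm law}(g'|g,m)\,\|\,{\cal Q}(g,\cdot)\big)\le\log2\ ,\qquad
\Ex D\big({\rm law}(g|g',y)\,\|\,{\cal Q}(g',\cdot)\big)\le\log(2\kappa)+\log\kappa\ .
\label{step}
\eeq

Now sample alternately from the conditional law of $(g',y)$ given $(g,m)$ and from that of $(g,m)$ given $(g',y)$. Started from the law of $(g,m)$, this gives a Markov chain
\[
(g_0,m_0),\ (g'_0,y_0),\ (g_1,m_1),\ \dots,\ (g_n,m_n)
\]
whose law is symmetric under time reversal. By (\ref{step}), the chain rule and convexity,
\beq
\Ex D\big({\rm law}(g'_0,g_1,\dots,g_n\,|\,g_0,m_0)\ \|\ \hbox{$2n$ steps of ${\cal Q}$ from $g_0$}\big)\le n\log(4\kappa^2)\le3ncN\ .
\label{path}
\eeq
The same bound holds for the reversed sequence given $(g_n,m_n)$.

Call a {\it track} any sequence of thin pairs $(g_t,m_t)$, $0\le t\le n$, with
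\[
\|g_{t+1}-g_t\|\le a\ ,\qquad d_{g_t}(m_t,m_{t+1})\le5\ .
\]
The chain produces a track almost surely, since $m_t$ and $m_{t+1}$ have the same label at $g'_t$. A {\it guide} is any list $(u;h_0,\dots,h_n;\xi)$ of one vector and $n+2$ disorders. A track {\it follows} the guide if
\[
|m_0-u|\le2a\ ,\qquad\|g_t-h_t\|\le2a\ \ \hbox{for all }t\ ,\qquad\|g_n-\xi\|\le a\ .
\]
Its label is then $y(\xi,m_n)$. We claim that {\it the tracks following a given guide have at most $\kappa^{n+1}$ labels.}

All the disorders that occur in these tracks at times $t$ and $t+1$ are within $5a$ of each other, so (\ref{cont}) applies to them. Fix one of the tracks and let $d_t$ be its pseudo-metric at time $t$. We show by induction that the positions of all the tracks at time $t$ can be split into at most $\kappa^t$ pieces of $d_t$-diameter at most $3$. For $t=0$ this follows from (\ref{cont}). The successors of the points of one piece form a set of $d_t$-diameter at most $3+2\cdot6=15$. Let $(\tilde g,\tilde m)$ be one of these successors, with its disorder. All the others lie in $X_\epsilon(\tilde g)$, within $d_{\tilde g}$-distance $16$ of $\tilde m$. By thinness they are covered by at most $\kappa$ balls of $d_{\tilde g}$-radius $1$, each of which has $d_{t+1}$-diameter at most $3$. This completes the induction.

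Now take a piece at time $n$ and a thin pair $(\tilde g,\tilde m)$ from it. The labels of the piece lie in $X_{2a}(\tilde g)$. For $d_{\tilde g}$ they are $1$-separated and within $4+3$ of $\tilde m$. So there are at most $\kappa$ of them, and the claim is proved.

The disorder $g_0$ has density at most $\kappa\le e^{N/2}$, so Lemma 1 applies to $(g_0,m_0)$. We take $(\Phi,z)$ conditionally independent of the rest of the chain given $(g_0,m_0)$. Define $w=(w_1,\dots,w_{2n})$ by writing the $i$-th step of the sequence $g_0,g'_0,g_1,\dots,g_n$ as $x\mapsto\rho x+\sqrt{1-\rho^2}\,w_i$. Then
\[
\xi_t=g_t-\rho^{2t}g_0
\]
is a linear function of $w$ of Euclidean operator norm at most one. Put $\xi=\xi_n$, let $w^\perp$ be the projection of $w$ on the kernel of $w\mapsto\xi$, and let $Z=(z,w^\perp)$. For fixed $(\Phi,\xi)$, each value of $Z$ determines the guide
\beq
\big(u;\ (\rho^{2t}h+\xi_t)_{0\le t\le n};\ \xi\big)\ ,\qquad(h,u)=\Phi(z)\ .
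\eeq

For $y\in{\cal Y}(\xi)$, let $A_y$ be the set of $Z$ for which some track with label $y$ follows the guides of all $Z'$ with $|Z'-Z|\le\eta$. By the claim, Lemma 2 applies with $k=\kappa^{n+1}$. Let $\cL(\xi)$ be the set of labels that are common for at least one of the possible maps $\Phi$. It depends on $\xi$ alone, and
\beq
\#\cL(\xi)\le2\kappa^{n+1}e^{\sigma N/4}\ .
\label{list}
\eeq

On the event (\ref{rep}), the track produced by the chain follows the guides of all $Z'$ within $\eta$ of $Z$. Indeed the error at time $t$ is at most $\rho^{2t}a+\eta\le2a$, and $\|g_n-\xi\|\le\rho^{2n}B\le a$. So with probability at least $3/4$ we have $Z\in A_y$ for $y=y(\xi,m_n)$.

If $w$ were standard and independent of $(g_0,m_0,\Phi,z)$, then $Z$ would be standard given $(\Phi,\xi)$. By Lemma 2, it would lie in some $A_y$ with $y$ not common with probability at most $\kappa^{n+1}e^{-\eta^2N/2}\le e^{-\eta^2N/4}$. By (\ref{path}) and (iii), the true probability of this event is at most $(3ncN+1)/(\eta^2N/4)\le1/4$. It follows that, with probability at least $1/2$,
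\beq
d_{g_n}\big(m_n,\ \cL(g_n-\rho^{2n}g_0)\big)\le3\ .
\label{hit}
\eeq

Finally we reverse time. Suppose that $(g_n,m_n)$ had its true law, but that $g_0$ were obtained from $g_n$ by $2n$ steps of ${\cal Q}$, independently of $m_n$. Each point of $\cL$ is within distance $3$ of at most one point of $S$, and $m_n$ is uniform on $S$. By (\ref{S}) and (\ref{list}), the event (\ref{hit}) would have probability at most $4\kappa^{n+1}e^{-3\sigma N/4}\le e^{-\sigma N/2}$. By the reversed form of (\ref{path}) and (iii), its true probability is at most $(3ncN+1)/(\sigma N/2)<1/2$. This is a contradiction. $\square$

\medskip
We now apply the theorem to barriers. Assume that any two points $m,m'\in\cM$ are joined by a path that stays within $|m-m'|$ of $m$. This holds for convex sets, for spheres and their products, and for the hypercube, where a path is a sequence of single spin flips. For a regular free energy per site $f$, let
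\beq
W(m,m')=\inf_{\rm paths}\ \max\ f
\eeq
be the lowest level at which $m$ and $m'$ communicate. We omit the subscript $g$ when there is no ambiguity.

The {\it barrier} per site of a local minimum $m$ is the infimum of $W(m,m')-f(m)$ over the other local minima $m'$ with $f(m')\le f(m)$. The {\it number of valleys of depth $bN$}, written $\cV_g(b)$, is the largest number of points such that any two of them satisfy
\beq
W(m,m')>\max\{f(m),f(m')\}+b\ .
\label{sep}
\eeq
This is the usual count of persistent components of the sublevel sets \cite{ceh}. It puts no restriction on the diameter or on the internal structure of a valley.

\stm{Theorem 2}{Let $f$ be regular and $\cM$ as above. For all $0<b'<b$ and $\sigma>0$ there is $c>0$ such that, for all large $N$, with probability at least $1-e^{-cN}$,
\beq
\cV_g(b)\le e^{\sigma N}+e^{-cN}\,\cV_g(b')\ .
\label{val}
\eeq
On the same event, if the number of local minima is finite and at least $e^{2\sigma N}$, the fraction of them with barrier per site larger than $b$ is at most $e^{-\sigma N}+e^{-cN}$.}

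{\it Proof.} Concatenating paths gives
\beq
W(m,m'')\le\max\{W(m,m'),W(m',m'')\}\ .
\label{ultra}
\eeq
A change of the disorder changes $W$ by at most the largest change of $f$. A displacement of $m$ changes it by at most the modulus of continuity of $f$, by (\ref{ultra}) and the assumption on $\cM$. So $W$ is regular, and so is
\beq
d(m,m')=\max\{W(m,m')-b',\,f(m),\,f(m')\}-\min\{f(m),\,f(m')\}\ .
\label{tree}
\eeq
This is the length of the interval between the minimum and the maximum shown. The intervals of $(m,m')$ and of $(m',m'')$ both contain $f(m')$, and by (\ref{ultra}) their union contains the interval of $(m,m'')$. Hence $d$ is a pseudo-metric.

Apply Theorem 1 with $X$ the set of all pairs, $\epsilon=1$ and $r=(b-b')/40$. We may assume $\|g\|\le B$. Points satisfying (\ref{sep}) have $d>40r$, so $\cV_g(b)\le\cN_g(40r,0)$. Conversely, divide the range of $f$ into a bounded number $C$ of intervals of length $r$. Two points with values in the same interval and $d>r$ satisfy
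\[
W(m,m')>b'+\min\{f(m),f(m')\}+r\ge b'+\max\{f(m),f(m')\}\ .
\]
So $\cN_g(r,1)\le C\,\cV_g(b')$, and (\ref{val}) follows after reducing $c$.

The minima with barrier larger than $b$ satisfy (\ref{sep}) pairwise, so there are at most $\cV_g(b)$ of them. It remains to check that $\cV_g(b')$ is at most the number of local minima. For each point $m$ of a set realizing $\cV_g(b')$, minimize $f$ over the compact set $\{m':W(m,m')\le f(m)+b'\}$. These sets are disjoint by (\ref{ultra}). The minimizer has value at most $f(m)$, so all nearby points (its neighbours, on the hypercube with $N$ large) lie in the same set. It is therefore a local minimum. $\square$

\medskip
For the function (\ref{tap}), the slope of the entropy diverges at $\pm1$, so all local minima are interior and solve the TAP equations. Theorem 2 thus applies at every temperature and field: whenever the TAP minima are exponentially many, a uniformly chosen one has a barrier $o(N)$. This is the vanishing of the free-energy density difference between a minimum and its saddle proposed in \cite{abm,num}, obtained here without the annealed approximation. That the minima are exponentially many is the prediction of \cite{bm} for the SK model, and we do not prove it. For the pure spherical models of order at least three it is a theorem \cite{abc,subag}.

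The other part of the supersymmetry-breaking picture is that neighbouring solutions cancel in the signed count. This can be addressed for solutions of any index, and without a potential. Let $\cM=\{|m|\le2\}$, and consider equations $E_g(m)=0$ with $E_g(m)\in\R^N$. We call $E$ regular if $E_{\pi g}(\pi m)=\pi E_g(m)$ and it is bounded and uniformly continuous as before, its values being measured by $|\cdot|$. We assume that $|E_g|\ge1$ on the boundary of $\cM$. The TAP equations have these properties when written as
\beq
E_i(m)=m_i-\tanh\Big[\beta\sum_jJ_{ij}m_j+\beta h_{\rm ext}-\beta^2(1-q)m_i\Big]\ .
\eeq
So do the equations $m_i=\tanh(\beta\sum_jJ_{ij}m_j)$ of a network with asymmetric Gaussian couplings.

For $b<1$, let $\cD_g(b)$ be the number of connected components of $\{|E_g|<b\}$ on which $E_g$ has non-zero Brouwer degree. When all solutions are non-degenerate, this degree is the sum of the signs of their Jacobians.

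\stm{Theorem 3}{Let $E$ be regular, with $|E_g|\ge1$ on the boundary of $\cM$. For all $0<b'<b<1$ and $\sigma>0$ there is $c>0$ such that, for all large $N$, with probability at least $1-e^{-cN}$,
\beq
\cD_g(b)\le e^{\sigma N}+e^{-cN}\,\cD_g(b')\ .
\eeq}

{\it Proof.} Put $f=|E|$. Let $b_1<b_2$ divide $[b',b]$ into three equal parts, and take $r=(b-b')/200$. Define $d$ by (\ref{tree}) with $b_2$ in place of $b'$. Let $X^\circ$ be the set of pairs $(g,m)$ such that $E_g(m)=0$ and the component of $m$ in $\{f_g<b_1\}$ has non-zero degree. Let $X$ be its closure. We may assume $\|g\|\le B$.

By additivity of the degree, each component counted in $\cD_g(b)$ contains a component of $\{f<b_1\}$ of non-zero degree, and hence a point of $X_0(g)$ with $f=0$. Two such points in different components have $W\ge b$, and so $d\ge b-b_2>40r$. Thus $\cD_g(b)\le\cN_g(40r,0)$.

Choose $\epsilon$ so that $\|\tilde g-g\|\le2\epsilon$ implies $\sup|E_{\tilde g}-E_g|<r$. Separation is an open condition. So in bounding $\cN_g(r,\epsilon)$ it suffices to consider points $m$ with $(\tilde g,m)\in X^\circ$ for some such $\tilde g$. These have $f_g(m)<r$. Let $\Omega$ be the component of $m$ in $\{f_{\tilde g}<b_1\}$. On its boundary $f_{\tilde g}=b_1$, so $E_g$ has the same non-zero degree on $\Omega$, by the linear homotopy. Moreover $f_g>b_1-r>b'$ on that boundary. Hence $\Omega$ contains a component of $\{f_g<b'\}$ of non-zero degree, which we assign to $m$.

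On $\Omega$ we have $f_g<b_1+r<b_2$. Two points that are assigned the same component therefore have $W<b_2$, and so $d\le r$. Thus $\cN_g(r,\epsilon)\le\cD_g(b')$, and Theorem 1 concludes the proof. $\square$

\medskip
The number $\cD_g(b')$ is at most the number of solutions, and a non-degenerate solution that is alone in its component has degree $\pm1$. Suppose then that the solutions are non-degenerate and exponentially many, and fix any $b\in(0,1)$. All but an exponentially small fraction of them are joined to another solution by a path on which the equations hold to accuracy $b$. More precisely, their component either has zero signed count or contains exponentially many solutions.

To summarize, the fragility that motivated the generalized cavity method of \cite{cgp} does not depend, on the extensive scale, on the form of the Bray-Moore solution. In every regular Gaussian system, a positive complexity of valleys increases strictly as their required depth is lowered, and exponentially many minima cannot typically have extensive barriers. This is compatible with stable states dominating at a fixed low free energy, since Theorem 2 counts all free energies together. The proof gives no useful rate for the $o(N)$, so it does not measure the effect of a single added spin. Lemma 1 also relies on the disorder being Gaussian and dense. The corresponding question for diluted systems remains to be studied.

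\end{document}
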